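# The worst-case conservatism of LMI observers for recurrent neural networks with Lipschitz activations is linear in the number of outputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** D'Amico, La Bella, and Farina estimate the state of a recurrent neural network by linear output injection, with a gain obtained from a linear matrix inequality (LMI). We determine, up to a universal constant, how far this design can be improved by conditions that use only the weights and the Lipschitz constants of the activations. Suppose that there are $l$ outputs and that the input reaches every neuron. If a convergent observer of any kind exists for each admissible choice of activations, then the LMI with a diagonal Lyapunov matrix is feasible once the recurrent weights are divided by $Kl$. The constant $K$ is large, but it does not depend on the number of neurons. An explicit family shows that a factor $(l+1)/\pi$ can be necessary. On this family, with tanh or ReLU activations and one input per neuron, a loss of order $l$ is suffered by linear injection itself. Finally, the exact threshold is NP-hard to approximate within $l^{1-\epsilon}$.

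---

The state of a recurrent neural network (RNN) identified from data is rarely measurable, so state-feedback controllers for such models need an observer. A convenient choice is a copy of the network, corrected by a linear function of the output error. Its gain can be computed with the same LMIs that certify incremental input-to-state stability ($\delta$ISS) [1].

When the LMI is infeasible, the designer does not know why. The output may carry too little information, or the observer may be too simple to use it. This paper measures the largest possible distance between these two situations, and shows that it is governed by the number of outputs.

### A. State of the art and contribution

In [1, Theorem 2], $\delta$ISS is certified by a Lyapunov matrix that is diagonal on the nonlinear neurons. An observer condition involving only the weights and the Lipschitz constants is given in [1, Proposition 13]. Related designs exist for Lipschitz systems [2], [3] and for neural models [4], [5]. In [5] it is also shown that the discrete-time S-procedure certificate for nonexpansive activations reduces to diagonal stability. These works study a prescribed observer structure. Unrestricted observers are studied through incremental detectability [6], [7]. To our knowledge, the ratio between the two resulting thresholds has not been determined.

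The closest quantitative results concern systems without outputs. There the growth rate defined below is an infimum over absolute norms [8], and Krivine's form of Grothendieck's inequality [9] relates it to diagonal scaling. This route relies on convexity, which is lost when two trajectories must produce the same output. For nonconvex problems of this type, dimension-free bounds often fail. This happens for the structured singular value [10], and for the existence of a vector $x\neq0$ with $|Ax|\ge|x|$ [11].

We prove three results.

1. For conditions based on Lipschitz constants, the diagonal LMI loses at most a factor $Kl$ against arbitrary observers, for any number $n$ of neurons. This is the main result. The loss is also at most $2n/\pi$ for $n\ge2$.
2. A family with $l=n-2$ outputs loses at least $n/\pi$, so both bounds have the correct order.
3. Unless P = NP, no polynomial-time condition reduces the loss to $l^{1-\epsilon}$.

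Several ingredients are borrowed. Truncating a random vector and reusing the truncation error comes from a classical proof of Grothendieck's inequality [12, Ch. 1]. The weights in Lemma 2 are the $\ell_1$ leverage scores used in regression [13]. The Gaussian argument for the bound in $n$, and the equally spaced directions in our example, follow [14]. The third result parallels the inapproximability of the real structured singular value [15]. The main new tool is Lemma 1, which propagates an anti-concentration estimate along indistinguishable trajectories.

### B. Paper outline

Section I defines the two thresholds. Section II bounds their ratio, and Section III constructs networks attaining the order of the bound. Section IV treats computational complexity, and Section V concludes. The longer proofs are in the Appendix.

### C. Notation and basic definitions

Absolute values and inequalities between vectors are entrywise. We write $\|v\|$, $\|v\|_1$, and $\|v\|_\infty$ for the Euclidean, sum, and maximum norms, and $\|v\|_P=(v^TPv)^{1/2}$. The symbols $\mathbb P$, $\mathbb E$, and $\mathbf 1[\cdot]$ denote probability, expectation, and indicator.

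**Definition 1.** An *observer* is any causal map from input and output sequences to estimates $\hat x(k)$. It is *convergent* if $x(k)-\hat x(k)\to0$ for every initial state and every input sequence.

## I. Problem statement

We study the networks of [1],

$$x(k+1)=f(Ax(k)+Bu(k)),\qquad y(k)=Cx(k), \tag{1}$$

with $x\in\mathbb R^n$, $u\in\mathbb R^m$, $y\in\mathbb R^l$, and $l\ge1$. The map $f$ acts entrywise. A feedthrough term is omitted, since the observer can subtract it.

**Assumption 1.** Each $f_i:\mathbb R\to\mathbb R$ is Lipschitz with constant $1$.

Other Lipschitz constants are absorbed by rescaling the rows of $A$ and $B$. As in [1, Proposition 13], an identity activation is treated like any other Lipschitz function. Observers may use full knowledge of $f$. We set $\mathcal V=\ker C$.

### A. The LMI observer

The observer of [1] is

$$\hat x(k+1)=f\big(A\hat x(k)+Bu(k)+L(y(k)-C\hat x(k))\big). \tag{2}$$

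The diagonal certificate of [1, Theorem 2] leads to $L=P^{-1}H$, where

$$\begin{bmatrix}P&(PA-HC)^T\\ PA-HC&P\end{bmatrix}\succ0,\qquad P\text{ diagonal}. \tag{3}$$

The condition in [1, Proposition 13] implies (3) with $P=I_n$, so we compare against the stronger test (3).

**Definition 2.** The *LMI radius* $\rho_L$ is the infimum of the numbers $\gamma>0$ for which some diagonal $P\succ0$ satisfies $\|Ae\|_P\le\gamma\|e\|_P$ for all $e\in\mathcal V$.

**Proposition 1.** The LMI (3) is feasible if and only if $\rho_L<1$. In this case (2) converges exponentially under Assumption 1.

*Proof.* By a Schur complement, (3) states that $A-LC$ is a strict contraction for $\|\cdot\|_P$. Since $A-LC=A$ on $\mathcal V$, this implies $\rho_L<1$.

Conversely, take $P$ from Definition 2 with $\gamma<1$, and let $\Pi$ be the $P$-orthogonal projector onto $\mathcal V$. The matrix $A(I_n-\Pi)$ vanishes on $\ker C$, so it equals $LC$ for some $L$. Then $A-LC=A\Pi$ is a strict contraction.

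Finally, the error $e=x-\hat x$ satisfies $|e(k+1)|\le|(A-LC)e(k)|$. Convergence follows because $P$ is diagonal. ∎

### B. Arbitrary observers

**Definition 3.** A finite or infinite sequence is *hidden* if

$$e(k)\in\mathcal V,\qquad |e(k+1)|\le|Ae(k)|$$

at all applicable times. Let $M_k$ be the maximum of $\|e(k)\|_\infty$ over hidden sequences with $\|e(0)\|_\infty\le1$. The *hidden radius* is

$$\rho_H=\lim_{k\to\infty}M_k^{1/k}=\inf_{k\ge1}M_k^{1/k}.$$

The limit exists and equals the infimum because $M_{k+h}\le M_kM_h$. Both radii depend on $C$ only through $\mathcal V$, and both are positively homogeneous in $A$.

The next statement specializes the link between detectability and observers [6], [7]. It identifies $\rho_H<1$ as the exact threshold.

**Proposition 2.**

(i) Let $\rho_H<1$. For every $B$ and every $f$ satisfying Assumption 1, there are $T\ge1$, $c>0$, and a globally defined map $\Phi$ such that

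$$\|\Phi(x,\omega)-\Phi(x',\omega')\|_\infty\le\tfrac12\|x-x'\|_\infty+c\|\omega-\omega'\|_\infty$$

and $x(k+T)=\Phi(x(k),\omega(k))$ along (1). Here $\omega(k)$ stacks the inputs and outputs from time $k$ to time $k+T$. Hence the observer $\hat x(k+T)=\Phi(\hat x(k),\omega(k))$ converges exponentially and is $\delta$ISS with respect to its data.

(ii) Let $\rho_H\ge1$, and let $B$ have no zero row. Then, for some $f$ satisfying Assumption 1, system (1) has no convergent observer. If $B$ has rank $n$, one can take $f_i(v)=|v|$ for all $i$.

*Proof.* See the Appendix. ∎

Thus $\rho_L/\rho_H$ is the factor by which the admissible recurrent weights grow when the LMI observer is replaced by the best possible one.

## II. An upper bound independent of the number of neurons

To bound $\rho_L/\rho_H$, we must turn infeasibility of the LMI into a slowly decaying hidden sequence. Each new term has to lie in $\mathcal V$ and in a box with half-widths $w=|Ae(k)|$. A few short sides can make this intersection very small, and a union bound over all sides costs a factor $n$. We therefore allow short sides and control their distribution.

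**Definition 4.** Let $\psi(s)=\max\{s^{3/4},s\}$. A random vector $w\ge0$ is *spread* if

$$\mathbb P(w_j<s)\le 2^{-10}\,\psi(s)/l\qquad\text{for all }j\text{ and all }s>0.$$

Let $\mathcal X$ be the set of matrices $X\succeq0$ with range in $\mathcal V$ and diagonal entries at most $1$. Set $K=2^{42}$.

**Lemma 1.** Let $\mathcal V$ have codimension at most $l$. Suppose that some $X\in\mathcal X$ satisfies $(AXA^T)_{ii}\ge1$ for all $i$, and let $w$ be spread. After conditioning $w$ on an event of probability at least $1/2$ and adding independent randomness, one can construct a random $e\in\mathcal V$ such that $|e|\le w$ and $Kl\,|Ae|$ is spread.

*Proof.* See the Appendix. ∎

**Theorem 1.** For all $n\ge2$, $l\ge1$, $A\in\mathbb R^{n\times n}$, and $C\in\mathbb R^{l\times n}$,

$$\rho_H\le\rho_L\le\min\Big\{Kl,\ \cot\frac{\pi}{2n}\Big\}\,\rho_H. \tag{4}$$

*Proof.* If $P$ and $\gamma$ are as in Definition 2, every hidden sequence satisfies $\|e(k+1)\|_P\le\gamma\|e(k)\|_P$. This gives the first inequality. For the second, we may assume $\rho_L>0$ and fix $0<\gamma<\rho_L$.

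*Normalization.* Consider the compact convex set formed by the diagonals of $AXA^T-\gamma^2X$, where $X\succeq0$ has range in $\mathcal V$ and trace $1$. Suppose it were disjoint from the nonnegative orthant. Strict separation would give $p\ge0$ having a negative inner product with all its elements. By compactness, we could perturb $p$ to have positive entries. Taking $P=\operatorname{diag}(p)$ and $X=ee^T$ with unit $e\in\mathcal V$ would then give $\rho_L\le\gamma$, a contradiction.

Hence some nonzero $X\succeq0$ with range in $\mathcal V$ satisfies $(AXA^T)_{ii}\ge\gamma^2X_{ii}$ for all $i$. Let $I=\{i:X_{ii}>0\}$ and $\Sigma=\operatorname{diag}(X_{ii}^{1/2})_{i\in I}$, and define

$$A'=\gamma^{-1}\Sigma^{-1}A_{II}\Sigma,\qquad X'=\Sigma^{-1}X_{II}\Sigma^{-1},\qquad \mathcal V'=\{e':(\Sigma e',0)\in\mathcal V\}.$$

The subspace $\mathcal V'$ has codimension at most $l$ and contains the range of $X'$. If $e'(k)$ is hidden for $(A',\mathcal V')$, then $\gamma^k(\Sigma e'(k),0)$ is hidden for $(A,\mathcal V)$. Dropping the primes, we may therefore assume

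$$X_{ii}=1,\qquad (AXA^T)_{ii}\ge1\qquad\text{for all }i,$$

in dimension at most $n$. It suffices to show that $\rho_H\ge1/(Kl)$ and $\rho_H\ge\tan(\pi/2n)$ in this setting, and then to let $\gamma$ increase to the original $\rho_L$.

*The bound in $l$.* The constant vector $\bar w$ with all entries $2^{10}l$ is spread. Let $\mathcal R_k$ be the compact set of vectors $Kl|Ae(k)|$, where $e(0),\dots,e(k)$ is hidden for $(KlA,\mathcal V)$ and $|e(0)|\le\bar w$.

Lemma 1 applied to $\bar w$ gives a spread vector with values in $\mathcal R_0$. If $w$ is spread with values in $\mathcal R_k$, the vector $e$ of Lemma 1 extends any sequence that produces $w$. So $Kl|Ae|$ is spread with values in $\mathcal R_{k+1}$.

A spread vector has maximum norm at least $1$ with positive probability. Thus every $\mathcal R_k$ contains such a vector, and

$$1\le Kl\,\|A\|_\infty\,(Kl)^kM_k\,2^{10}l\qquad\text{for all }k.$$

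Taking $k$-th roots gives $\rho_H\ge1/(Kl)$.

*The bound in $n$.* Let $g\sim\mathcal N(0,X)$ and $0<t<\tan(\pi/2n)\le1$. For fixed $i$, write $(Ag)_i=\alpha g_i+\beta g'$, where $g'$ is standard normal and independent of $g_i$, $\beta\ge0$, and $\sigma^2=\alpha^2+\beta^2\ge1$. Since $g'/g_i$ has the Cauchy distribution,

$$\mathbb P\big(|(Ag)_i|<t|g_i|\big)=\frac1\pi\arctan\frac{2t\beta}{\sigma^2-t^2}\le\frac1\pi\arctan\frac{2t}{1-t^2}=\frac2\pi\arctan t<\frac1n.$$

Here we used $\beta\le\sigma$ and the fact that $\sigma/(\sigma^2-t^2)$ decreases for $\sigma\ge1$. By a union bound, some nonzero $g\in\mathcal V$ satisfies $|Ag|\ge t|g|$. The sequence $t^kg$ is hidden, so $\rho_H\ge t$. ∎

In particular, for single-output networks of any size, the LMI is necessary up to a universal factor. The constant $K$ has not been optimized. For networks of practical size, the bound $\cot(\pi/2n)\le2n/\pi$ is the smaller one.

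The restriction to Lipschitz information matters. Take $n=2$, $x_i(k+1)=f_i(\gamma x_1(k)+u_i(k))$ with $\gamma>0$, and $y=x_1+x_2$. Then $\rho_H=\rho_L=\gamma$. If both activations are nondecreasing, however, two trajectories with the same input satisfy $\|e(k)\|_1=|Ce(k)|$ for $k\ge1$. The data then determine the state for every $\gamma$. Thus Theorem 1 does not limit designs that exploit monotonicity.

## III. Networks attaining the order of the bound

Let $n\ge4$ be even, $l=n-2$, $\gamma>0$, and $\varphi_j=j\pi/n$. Consider

$$\begin{aligned}x_j(k+1)&=f_j\big(\gamma x_1(k)\cos\varphi_j+\gamma x_2(k)\sin\varphi_j+u_j(k)\big),&&j=1,\dots,n,\\ y_j(k)&=x_{j+2}(k)-x_j(k),&&j=1,\dots,l.\end{aligned} \tag{5}$$

For $z\in\mathbb R^2$, let $Jz$ have odd entries $z_1$ and even entries $z_2$. Then $\mathcal V=J\mathbb R^2$. For $z_\theta=(\cos\theta,\sin\theta)^T$ we have

$$(AJz_\theta)_j=\gamma\cos(\theta-\varphi_j). \tag{6}$$

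### A. Comparison with the LMI

**Theorem 2.** For network (5), $\rho_L=\gamma$ and $0<\rho_H\le\gamma\sin(\pi/n)$. Consequently, for every $l\ge1$, the supremum $\Gamma(l)$ of $\rho_L/\rho_H$ over networks with $l$ outputs, $n\ge2$, and $\rho_H>0$ satisfies

$$\frac{l+1}{\pi}\le\Gamma(l)\le Kl.$$

*Proof.* Since $\sum_j\cos^2(\theta-\varphi_j)=n/2=\|Jz_\theta\|^2$, the choice $P=I_n$ gives $\rho_L\le\gamma$. For any diagonal $P\succ0$, summing over $\theta\in\{0,\pi/2\}$ gives

$$\sum_\theta\|AJz_\theta\|_P^2=\gamma^2\operatorname{tr}P=\gamma^2\sum_\theta\|Jz_\theta\|_P^2.$$

Hence $\rho_L=\gamma$, and $\rho_H>0$ by Theorem 1.

Now let $|Jz'|\le|AJz_\theta|$. Modulo $\pi$, the angle $\theta+\pi/2$ lies between two cyclically consecutive angles $\varphi_j$, at distances $\alpha$ and $\beta$ with $\alpha+\beta=\pi/n$. Since $n$ is even, their indices have opposite parity. One of them therefore bounds $z_1'$, and the other bounds $z_2'$. By (6),

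$$\|z'\|^2\le\gamma^2(\sin^2\alpha+\sin^2\beta)\le\gamma^2\sin^2(\pi/n).$$

The last step uses $\sin^2(\alpha+\beta)-\sin^2\alpha-\sin^2\beta=2\sin\alpha\sin\beta\cos(\alpha+\beta)\ge0$. By homogeneity, $\rho_H\le\gamma\sin(\pi/n)$.

For even $l$, this gives $\Gamma(l)\ge(l+2)/\pi$. For odd $l\ge3$, append a zero row to $C$. For $l=1$, use $\Gamma(1)\ge1$. The upper bound is Theorem 1. ∎

The example also shows that the bound in $n$ of Theorem 1 is within a factor $2$ of optimal for even $n\ge4$.

### B. Comparison with general linear injection

One might hope to close the gap with a better Lyapunov function or a dynamic gain. To examine this, consider

$$\begin{aligned}\hat x(k+1)&=f\big(A\hat x(k)+Bu(k)+\nu_1(k)\big)+\nu_2(k),\\ \nu_a(k)&=\sum_{h=0}^kL_a(k,h)\big(y(h)-C\hat x(h)\big),\qquad a=1,2.\end{aligned} \tag{7}$$

The gains may depend on the network but not on the data, and we require $\sup_k\sum_h\|L_1(k,h)\|<\infty$. We call (7) *stable* if, for each $r_0>0$, there is $r>0$ such that $\|e(0)\|_\infty\le r$ implies $\|e(k)\|_\infty\le r_0$ for all $k$ and all inputs.

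**Proposition 3.** Let each activation in (5) be tanh or ReLU. If $\gamma>\pi$, no observer (7) is stable. If $\gamma\le n/\pi$, the network has an exponentially convergent $\delta$ISS observer.

*Proof.* The second claim follows from Theorem 2 and Proposition 2. For the first, choose $\mu\in(0,1/2)$ with $\kappa=(1-2\mu)\gamma/\pi>1$. Consider the linear recursion

$$e(k+1)=\Delta(k)\big(Ae(k)-\nu_1(k)\big)-\nu_2(k), \tag{8}$$

where $\nu_a(k)=\sum_hL_a(k,h)Ce(h)$, and $\Delta(k)$ is diagonal with entries in $[\mu,1-\mu]$. Let $\mathcal Z_k$ be the convex hull of the vectors $(Ce(0),\dots,Ce(k-1),e(k))$ reachable from $e(0)=Jz$ with $\|z\|\le1$. This set is compact.

We claim that $(0,\kappa^kJz)\in\mathcal Z_k$ whenever $\|z\|\le1$. This is clear for $k=0$. For fixed $\Delta$, the update is linear and sends $(0,e)$ to $(0,\Delta Ae)$ when $e\in\mathcal V$. So the claim at time $k$ gives $(0,\kappa^k\Delta AJz_\theta)\in\mathcal Z_{k+1}$ for all $\theta$ and all admissible $\Delta$. Given $\|z\|\le1$, choose

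$$(\Delta_\theta)_{jj}=\tfrac12+\big(\tfrac12-\mu\big)(Jz)_j\operatorname{sign}\cos(\theta-\varphi_j).$$

By (6), the average of $\Delta_\theta AJz_\theta$ over $\theta\in[0,2\pi]$ is $\kappa Jz$, which proves the claim. Hence, for each $k$, some solution of (8) has $\|e(0)\|_\infty\le1$ and $\|e(k)\|_\infty\ge\kappa^k$.

The true error satisfies $e(k+1)=f(v+\delta)-f(v)-\nu_2$, with $\delta=Ae-\nu_1$ and $v=A\hat x+u+\nu_1$. The input can assign any value to $v$. For tanh and ReLU there is $r_1>0$ such that, for $0<|\delta_j|\le r_1$, the slope $(f_j(v_j+\delta_j)-f_j(v_j))/\delta_j$ takes every value in $[\mu,1-\mu]$ as $v_j$ varies.

By the bound on $L_1$, there is $r_0>0$ such that $\|\delta\|_\infty\le r_1$ as long as the error has stayed in the ball of radius $r_0$. Until it leaves this ball, the input can make the true error follow any solution of (8) with the same initial value. Scaling the solutions above shows that arbitrarily small initial errors can leave the ball. ∎

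For instance, take $n=100$, $\gamma=30$, and tanh activations. Then $\rho_L=30$ and no observer (7) is stable, although $\rho_H<0.943$.

## IV. Limits of polynomial-time conditions

By Theorem 1, the LMI accepts every pair $(A,C)$ with $\rho_H<1/(Kl)$. No efficient test has a guarantee with a better exponent, unless P = NP.

**Theorem 3.** Fix $\epsilon\in(0,1)$. Given rational $A$ and $C$, it is NP-hard to distinguish $\rho_H\ge1$ from $\rho_H\le l^{\epsilon-1}$.

*Proof.* We reduce from Betweenness, which is NP-complete [16]. An instance consists of $R\ge1$ triples $(a,b,c)$ of distinct indices in $\{1,\dots,N\}$. It asks whether some $z\in\mathbb R^N$ satisfies $(z_a-z_b)(z_b-z_c)>0$ for every triple. If so, $z$ can be chosen as a permutation of $1,\dots,N$.

Let $Q=(4N^2R)^{\lceil1/\epsilon\rceil}$. Create $N$ groups of neurons. Each group contains one neuron for every triple and every $t\in\{0,1/Q,\dots,1\}$. Let $z_i$ be the first neuron of group $i$. The outputs are the differences between each remaining neuron and the first neuron of its group. Thus $\mathcal V$ consists of the vectors that are constant on each group. In every group, the row of $A$ indexed by $(a,b,c)$ and $t$ computes

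$$N\big[(1-t)(z_a-z_b)+t(z_b-z_c)\big]. \tag{9}$$

The construction has polynomial size, and $l\le n\le2NRQ$.

If a permutation $z$ solves the instance, all forms (9) have modulus at least $N=\|z\|_\infty$. The corresponding constant sequence is hidden, so $\rho_H\ge1$.

Otherwise, every $z$ violates some triple. For that triple, (9) is affine in $t$, vanishes somewhere in $[0,1]$, and has slope at most $4N\|z\|_\infty$ in modulus. At some grid point its modulus is therefore at most $2N\|z\|_\infty/Q$. This form occurs in every group, so $\rho_H\le2N/Q$. Finally,

$$l^{1-\epsilon}\,\frac{2N}{Q}\le4N^2R\,Q^{-\epsilon}\le1.\qquad∎$$

## V. Conclusions

For RNNs described by their weights and Lipschitz constants, the worst-case gap between the diagonal LMI observer and arbitrary observers is of exact order $l$. Adding neurons cannot increase this order. Better certificates for linear injection cannot reduce it, and polynomial-time tests cannot lower its exponent unless P = NP.

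The best constant in $\Gamma(l)$ remains open, and the value of $\Gamma(1)$ would be of particular interest. We have also not treated conditions that exploit the presence of linear neurons.

## Appendix

### Proof of Proposition 2

(i) Choose $T$ with $M_T<1/2$. We claim that, for some $c>0$, all sequences with $|e(k+1)|\le|Ae(k)+Bv(k)|$ satisfy

$$\|e(T)\|_\infty\le\tfrac12\|e(0)\|_\infty+c\max_{0\le k\le T}\max\{\|v(k)\|_\infty,\|Ce(k)\|_\infty\}. \tag{10}$$

Otherwise, take violating sequences for $c\to\infty$, normalized by $\|e(T)\|_\infty=1$. They satisfy $\|e(0)\|_\infty\le2$, $v\to0$, and $Ce\to0$, so they are bounded. A limit point is hidden and gives $1\le2M_T$, a contradiction.

Apply (10) to differences of trajectories of (1). On the pairs $(x(0),\omega(0))$ generated by (1), each coordinate of $x(T)$ is then 1-Lipschitz for the metric $\frac12\|x-x'\|_\infty+c\|\omega-\omega'\|_\infty$. A real Lipschitz function on a subset of a metric space extends to the whole space with the same constant [17]. Extending each coordinate gives $\Phi$.

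(ii) First, some infinite hidden sequence does not tend to zero. Suppose the contrary. By a diagonal compactness argument, there is $T$ such that every hidden sequence with $\|e(0)\|_\infty=1$ has norm below $1/2$ at some time up to $T$. Finite sequences are included, since they can be extended by zeros. Restarting at these times gives

$$M_k\le\max\{1,\|A\|_\infty\}^T\,2^{-\lfloor k/T\rfloor},$$

contrary to $\rho_H\ge1$. Let $e$ be a hidden sequence that does not tend to zero.

Choose $\bar u$ such that $b=B\bar u$ has no zero entry. Let $t_k$ increase so fast that, for each $i$, the intervals with endpoints $t_kb_i$ and $t_kb_i+2(Ae(k))_i$ are disjoint. Define $f_i$ to be zero outside these intervals and at their endpoints. On the $k$-th interval, let it be the tent function with midpoint value $e_i(k+1)$. Since $e$ is hidden, $f_i$ is 1-Lipschitz.

Under the input $u(k)=t_k\bar u$, both $x=0$ and $x=e$ solve (1) with zero output. No observer can converge to both.

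If $B$ has rank $n$, the input can assign any value $v$ to the preactivation of one trajectory. As $v_i$ varies, $|v_i+\delta_i|-|v_i|$ takes every value in $[-|\delta_i|,|\delta_i|]$. Hence $e$ is also the difference of two trajectories with the same input and output when $f_i=|\cdot|$. ∎

### Proof of Lemma 1

Truncating a vector moves it out of $\mathcal V$. The following lemma brings it back without using a prescribed set of coordinates.

**Lemma 2.** Let $\mathcal V\subseteq\mathbb R^n$ have codimension at most $l$. There are weights $\lambda_j\ge0$ with $\sum_j\lambda_j\le l$ and the following property. For every $r\in\mathbb R^n$ and every set $S$ with $\sum_{j\in S}\lambda_j\le1/2$, there is $h\in\mathbb R^n$ such that

$$r-h\in\mathcal V,\qquad h_j=0\ \ (j\in S),\qquad\|h\|_\infty\le2\sum_j\lambda_j|r_j|.$$

*Proof.* If $\mathcal V=\mathbb R^n$, take $\lambda=0$ and $h=0$. Otherwise, among the bases of $\mathcal V^\perp$ whose vectors have unit sum norm, choose one, $(c^a)$, of maximal volume. By Cramer's rule, the coefficients of any $c\in\mathcal V^\perp$ in this basis have modulus at most $\|c\|_1$. With $\lambda_j=\sum_a|c^a_j|$, we obtain $\sum_j\lambda_j\le l$ and $|c_j|\le\lambda_j\|c\|_1$.

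Put $\tau=\sum_j\lambda_j|r_j|$. For $c\in\mathcal V^\perp$,

$$|c^Tr|\le\tau\|c\|_1\le2\tau\sum_{j\notin S}|c_j|.$$

By the Hahn–Banach theorem, there is $h$ vanishing on $S$, with $\|h\|_\infty\le2\tau$, such that $c^Th=c^Tr$ for all $c\in\mathcal V^\perp$. ∎

We always choose the admissible $h$ of least Euclidean norm, which is a measurable function of $(S,r)$. The proof of Lemma 1 has five steps.

**Step 1: conditioning.** Since $w$ is spread, its entries are almost surely positive. Introduce the scales $\mathcal S=\{1,2^{-8},2^{-16},\dots\}$. For $s\in\mathcal S$, set

$$\vartheta_j(s)=\min\{1,(8s/w_j)^2\},\qquad\Theta(s)=\sum_j\lambda_j\vartheta_j(s).$$

Because $\psi(cs)\le c\psi(s)$ for $c\ge1$,

$$\mathbb E\vartheta_j(s)=\int_0^1\mathbb P\big(w_j<8s/\sqrt v\big)\,dv\le2^{-6}s^{3/4}/l.$$

Thus $\mathbb E\Theta(s)\le2^{-6}s^{3/4}$. By Markov's inequality, the probability that $\Theta(s)>2^{-4}s^{5/8}$ for some $s\in\mathcal S$ is at most $\frac14\sum_{s\in\mathcal S}s^{1/8}=\frac12$.

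From now on, condition on the complementary event. Under this law, for all $s\in\mathcal S$,

$$\Theta(s)\le2^{-4}s^{5/8},\qquad\mathbb E\vartheta_j(s)\le2^{-5}s^{3/4}/l. \tag{11}$$

**Step 2: truncation inside $\mathcal V$.** Fix $s\in\mathcal S$ and a deterministic $Y\in\mathcal X$. Draw $g\sim\mathcal N(0,Y)$ independently of $w$, and define

$$S=\{j:w_j<s\},\qquad b_j=\sqrt{w_j/s}\;\mathbf 1[j\notin S],$$

$$r_j=g_j\mathbf 1[|g_j|>b_j],\qquad\tau=\sum_j\lambda_j|r_j|.$$

For $j\notin S$, the bound $\mathbb Eg_j^{10}\le945$ gives $\mathbb E[r_j^2\mid w]\le\min\{1,945(s/w_j)^4\}$. For $j\in S$, we have $\vartheta_j(s)=1$. Together with Minkowski's inequality, this yields

$$\mathbb E[r_j^2\mid w]\le\vartheta_j(s)^2,\qquad\mathbb E[\tau^2\mid w]\le\Theta(s)^2. \tag{12}$$

Moreover, $\sum_{j\in S}\lambda_j\le\Theta(s)\le1/16$, so Lemma 2 supplies $h$. Define the *error* and the *sample* by

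$$d=r-h,\qquad\xi=(g-d)\,\mathbf 1[\tau\le1/2].$$

Both belong to $\mathcal V$. The vector $g-d=(g-r)+h$ vanishes on $S$. When $\tau\le1/2$, its other entries are at most $b_j+1\le2b_j$ in modulus. Therefore

$$s|\xi_j|\le2\sqrt{sw_j}\;\mathbf 1[s\le w_j]. \tag{13}$$

Also $d_j^2\le2r_j^2+8\tau^2$. By (11), (12), and $\vartheta_j^2\le\vartheta_j$,

$$\mathbb Ed_j^2\le\eta(s):=2^{-4}\big(s^{3/4}/l+s^{5/4}\big).$$

Hence the deterministic matrix $F_s(Y)=\mathbb E[dd^T]/\eta(s)$, averaged over both $w$ and $g$, again belongs to $\mathcal X$.

**Step 3: reusing the error.** Set $Y_{s,0}=X$ and $Y_{s,p+1}=F_s(Y_{s,p})$. Fix a row $a$ of $A$ and a scale $s$, and put $\sigma_p=(aY_{s,p}a^T)^{1/2}$.

We have $\sigma_0\ge1$ and $\sigma_p\le\|a\|_1$. So $2^{-p}\sigma_p$ attains its maximum at some deterministic index $p=p(a,s)$. At this index,

$$\sigma_p\ge2^p,\qquad\sigma_{p+1}\le2\sigma_p.$$

Apply Step 2 with $Y=Y_{s,p}$. Then $\mathbb E(ad)^2=\eta(s)\sigma_{p+1}^2\le4\eta(s)\sigma_p^2$. Call $s$ *good* for $(a,w)$ if $\mathbb E[(ad)^2\mid w]\le2^{-8}\sigma_p^2$. Markov's inequality gives

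$$\mathbb P(s\text{ is not good})\le2^{10}\eta(s)=2^6\big(s^{3/4}/l+s^{5/4}\big). \tag{14}$$

Condition on a value of $w$ for which $s$ is good. The three events

$$|ag|<\sigma_p/2,\qquad|ad|>\sigma_p/4,\qquad\tau>1/2$$

have probabilities at most $(2\pi)^{-1/2}$, $1/16$, and $1/64$, respectively. Their sum is below $1/2$. Thus, whenever $s$ is good,

$$\mathbb P\big(|a\xi|\ge2^p/4\ \big|\ w\big)\ge1/2. \tag{15}$$

**Step 4: one vector for all rows.** For every $s\in\mathcal S$ and all integers $p\ge0$ and $q\ge1$, construct a sample $\xi^{s,p,q}$ from $Y_{s,p}$. Use the same $w$ and independent Gaussian vectors. Let the variables $U_{s,p,q}$ be uniform on $[-1,1]$ and independent of each other and of everything else. Define

$$e=\frac18\sum_{s\in\mathcal S}\sum_{p\ge0}\sum_{q\ge1}s\,2^{-p}q^{-2}\,U_{s,p,q}\,\xi^{s,p,q}.$$

The sum of $\sqrt s$ over the scales $s\le w_j$ is at most $\frac{16}{15}\sqrt{w_j}$. By (13), the series converges absolutely, $e\in\mathcal V$, and

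$$|e_j|\le\frac18\cdot\frac{32}{15}\,w_j\cdot2\cdot\frac{\pi^2}{6}\le w_j.$$

Fix a row $a$, a value of $w$, and a scale $s$ that is good for them. Let $p=p(a,s)$, and let $q_*$ be the first $q$ with $|a\xi^{s,p,q}|\ge2^p/4$. By (15), $q_*$ is conditionally geometric with success probability at least $1/2$, so $\mathbb E[q_*^2\mid w]\le6$.

Given $w$ and all the samples, $ae$ has an independent summand that is uniform on an interval of length at least $s/(16q_*^2)$. Its density is therefore at most $16q_*^2/s$. Hence, for all $\kappa>0$,

$$\mathbb P(|ae|<\kappa\mid w)\le192\,\kappa/s\le2^8\kappa/s. \tag{16}$$

**Step 5: recovering the spread condition.** Let $s_*$ be the largest good scale for $(a,w)$, with $s_*=0$ if there is none. For $0<t\le1$, apply (14) to the scale $s$ with $t\le s<2^8t$. This gives

$$\mathbb P(s_*<t)\le2^{12}t^{3/4}/l+\min\{1,(2^{13}t)^{5/4}\}.$$

The inequality is trivial for $t>1$. Combining it with (16) and $\int_0^\infty\min\{1,(c/v)^{5/4}\}\,dv=5c$, we obtain

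$$\begin{aligned}\mathbb P(|ae|<\kappa)&\le\mathbb E\min\{1,2^8\kappa/s_*\}=\int_0^1\mathbb P(s_*<2^8\kappa/v)\,dv\\&\le2^{20}\kappa^{3/4}/l+2^{24}\kappa.\end{aligned}$$

Finally, take $\kappa=t/(Kl)$ with $K=2^{42}$. For every $t>0$,

$$\mathbb P(Kl|ae|<t)\le2^{-11}t^{3/4}/l+2^{-18}t/l\le2^{-10}\psi(t)/l.$$

The vector $e$ does not depend on the row $a$, so $Kl|Ae|$ is spread. ∎
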